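# The Exact Price of Safety Filtering under Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety filter lets a reinforcement learning (RL) agent pursue its task without reasoning about safety. Oh et al. proved that this division of labor costs nothing when the allowed failure probability is zero. Many systems cannot meet that requirement and are instead allowed a failure probability $\delta>0$. We determine what filtering costs in this setting, with returns normalized to $[0,1]$.

(i) For every $\delta\in(0,1)$, the best task-agnostic filter loses exactly $1/2$ in the worst case, even when the agent is trained to optimality behind it.

(ii) If the filter may first watch $n$ simulated episodes of the policy, the minimax loss is $(1+o(1))/(e\sqrt{n\log n})$. The failure bound holds exactly for every policy, and the loss bound does not depend on $\delta$, the horizon, or the state space.

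(iii) A filter that carries unused risk from one episode to the next defines a stationary Markov decision process (MDP). In it, every RL algorithm has expected failure rate at most $\delta$, and the optimal long-run return equals the constrained optimum.

## 1 Introduction

RL produces behavior that nobody specified by hand, which makes it both useful and hard to trust. A *safety filter* [2] sits between the agent and the system and replaces proposed actions that would be dangerous. Oh, Nguyen, Hu and Fisac [1] gave this design a theoretical basis. When failures must have probability zero, the least-restrictive filter can be built without knowing the task, and a policy that is optimal behind it is optimal among all safe policies.

That result stops at probability zero. With Gaussian disturbances, or with components that can break, typically no policy avoids failure with certainty, and the requirement becomes a bound $\delta$ on its probability. An action is then no longer safe or unsafe by itself. Whether a policy can afford a risk now depends on what it would have done in situations that never arose, and the filter does not see those situations. Classical safety and permissiveness guarantees are known to conflict in this setting [5]. This alone does not say how much *return* is lost, since a trained agent can adapt to the filter and even signal to it.

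The question behind [1] therefore remains open for probabilistic requirements: *when some risk is allowed, how much performance must a task-agnostic safety filter give up?*

**Contributions.** *Our starting point is that a filter can limit a policy's risk without estimating it, by charging each action for the risk it adds and drawing the episode's allowance at random.* We prove three results.

- The worst-case loss jumps from $0$ at $\delta=0$ to exactly $1/2$ at every $\delta\in(0,1)$. More generally, categorical safety is the only requirement on the distribution of outcomes that always admits a lossless filter.
- With $n$ simulated episodes, which we call *rehearsals*, the loss is asymptotic to $1/(e\sqrt{n\log n})$. The upper and lower bounds match, including the constant. The same number of rehearsals serves for $\delta=10^{-9}$ and for $\delta=10^{-1}$.
- When risk is pooled over episodes, the three conclusions of [1] (safe learning, convergence and optimality) extend to probabilistic safety. The agent keeps its action space and observes one additional number.

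## 2 Background and Related Work

**Constrained reinforcement learning.** Constrained MDPs bound an expected cumulative cost [4], of which failure probability is a special case. Sauté RL [9] adds the remaining budget to the state and enforces it on every trajectory. Advantage-based intervention [10] and SOOPER [11] use the cost-to-go of a fallback policy to decide when to take over. We use the same kind of accounting. Our subject is how to choose the budget, and whether any filter at all can do better.

**Safety filters and shields.** Filters [2] and shields [3] were developed mainly for categorical safety, where they are lossless [1]. Jansen et al. [8] introduced probabilistic shields. The closest works to ours are two recent ones. Heck et al. [5] show that the classical guarantees of safety and maximal permissiveness cannot both be kept for probabilistic safety. Hamel-De le Court et al. [6] (see also [7]) recover optimality in finite MDPs by letting the agent distribute risk over successor states. We find the exact loss in return without such an interface. We also show that, without rehearsals, an interface whose size is proportional to the number of successor states is needed to improve on it.

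**Calibration and pooled budgets.** Conformal risk control [12] also turns samples into an exact bound on expected risk. For a failure indicator it needs about $1/\delta$ samples. We avoid this dependence by using the safety value function, as the filter of [1] does. Saving slack for later use appears in safe opponent exploitation [13] and conservative bandits [14], and square-root losses from pooling are classical in revenue management [15]. Our pooling bound needs no control on how much risk a single episode may demand.

**Borrowed techniques.** The uniform budget in the first part of Theorem 1 is the equilibrium strategy of the General Lotto game [16, 17]. The sharp upper bound uses a betting product [18] and a variant of the relation between variance and mean residual life [19]. The lower bound uses the entropy argument known as correlation rounding [20].

## 3 Problem Formulation

We describe the constrained problem first, and then the filters that may be used to enforce it. The technical conditions are collected in Assumption 1. Logarithms are natural.

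### 3.1 Chance-Constrained Markov Decision Process

**Definition 1 (Chance-constrained MDP).** A chance-constrained MDP is a tuple $\mathcal M=(\mathcal S,\mathcal A,\mathbb P,\mu,H,\mathcal F,\delta)$. An episode starts at $s_0\sim\mu$ and lasts $H$ steps. The state includes the time index, and the failure set $\mathcal F$ is never left once entered. A policy, which may be randomized and may have memory, is *safe* if $\Pr(s_H\in\mathcal F)\le\delta$.

A *task* is a bounded reward function $r$ whose return $R=\sum_{t<H}r(s_t,a_t)$ lies in $[0,1]$ on every episode. Discounting can be absorbed into $r$. We write $V^*(r)$ for the supremum of $\mathbb ER$ over safe policies.

Let $\rho(s)$ be the least failure probability achievable from $s$. Thus $\rho=\mathbf 1_{\mathcal F}$ at time $H$, and $\rho(s)=\min_a\mathbb E[\rho(s')\mid s,a]$ before then. A minimizing action is called the *fallback*. Define the *charge* of an action, the *base risk* and the *slack* by

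$$
c(s,a)=\mathbb E[\rho(s')\mid s,a]-\rho(s)\ge0,\qquad \rho_0=\mathbb E\rho(s_0),\qquad \Delta=\delta-\rho_0 .
$$

None of these depends on the task.

**Remark 1 (The categorical case).** The set $\{\rho=0\}$ is the finite-horizon version of the maximal controlled-invariant safe set in [1]. On it, the actions of zero charge are exactly the safe actions.

### 3.2 Filters and Their Price

**Definition 2 (Filter with $n$ rehearsals).** The filter first observes $n$ independent simulated episodes of the unfiltered policy. During the real episode it observes each state and proposed action, and chooses the action to execute. It may be randomized, may remember everything it has seen, and may depend on $\mathcal M$ in any way. It is not given the task. The policy starts afresh in each episode and observes the states and executed actions.

The filter is *valid* if, for every policy, the real episode fails with probability at most $\delta$. This probability includes the randomness of the rehearsals.

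The case $n=0$ contains the filters of [1]. Let $V^\pi_\phi(r)$ be the expected return of policy $\pi$ behind filter $\phi$.

**Definition 3 (Price of filtering).** The loss of a filter and the price of filtering are

$$
\operatorname{loss}(\phi)=\sup_r\Big[V^*(r)-\sup_\pi V^\pi_\phi(r)\Big],
\qquad
L_n(\delta)=\sup_{\mathcal M}\ \inf_{\phi}\ \operatorname{loss}(\phi).
$$

Here $\mathcal M$ ranges over models with risk level $\delta$ that satisfy Assumption 1, and $\phi$ over valid filters with $n$ rehearsals.

The filter is thus tailored to the model, and the policy to both the filter and the task. For training we also use a filter that shares risk among real episodes and needs no rehearsals.

**Definition 4 (Account filter and filtered MDP).** The *account filter* keeps a balance $w$, initially $0$, and adds $\Delta$ before every episode. If a proposal has $c(s,a)\le w$, it is executed and its charge is subtracted. Otherwise the fallback is executed.

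The *filtered MDP* has state $(s,w)$ and action set $\mathcal A$, runs the episodes one after another, and pays the reward of the executed action. If $R_j$ is the return of episode $j$ and $\beta\in(0,1)$, the value of a policy is

$$V^\pi_\beta=(1-\beta)\sum_{j\ge1}\beta^{j-1}\,\mathbb ER_j .$$

## 4 Probabilistic Safety Filtering Theory

We first determine the price of filtering and then give the corresponding guarantee for learning.

**Assumption 1 (Standing assumptions).**

1. (*Measurability*) The spaces, kernels, failure set and rewards are Borel.
2. (*Fallback*) The minimum defining $\rho$ is attained by a Borel fallback. This is automatic when $\mathcal A$ is finite.
3. (*Feasibility*) Some policy is safe, that is, $\Delta\ge0$.

**Theorem 1 (The price of safety filtering).** *We have $L_n(0)=0$ for all $n$. For every $\delta\in(0,1)$ the following hold.*

1. ***No rehearsal.*** *$L_0(\delta)=1/2$. If the filter may fail with probability $\kappa\delta$, where $1\le\kappa\le1/(2\delta)$, and is still compared with $V^*$, the price is exactly $1/(2\kappa)$.*
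2. ***Explicit bound.*** *$L_n(\delta)\le2/\sqrt{n+1}$ for every $n$.*
3. ***Sharp rate.*** *As $n\to\infty$, uniformly in $\delta$,*
$$L_n(\delta)=\frac{1+o(1)}{e\sqrt{n\log n}} .$$

*Each upper bound also bounds the probability that the filter intervenes at all on a safe policy. The lower bounds hold for finite MDPs with two actions. They persist if every proposal may carry a message of any fixed length to the filter.*

Other probabilistic notions of risk do not remove the obstruction. Suppose each terminal state has an outcome in a finite set, such as a severity level. A *specification* is a nonempty set $\Sigma$ of distributions on outcomes, and a policy is safe if its outcome distribution lies in $\Sigma$.

**Proposition 1 (Only categorical safety separates).** *Every feasible model admits a valid filter with no rehearsals and zero loss if and only if $\Sigma$ consists of all distributions supported on some set of outcomes.*

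**Theorem 2 (Safe and optimal RL under the account filter).** *Under Assumption 1, the following hold.*

1. ***Safe learning.*** *For every learning algorithm and every $T$, the number $F_T$ of failures in the first $T$ episodes satisfies*
$$\mathbb EF_T\le\delta T,\qquad \mathbb E z^{F_T}\le e^{(z-1)\delta T}\quad(z\ge1).$$
2. ***Convergence.*** *The filtered MDP is a stationary discounted Borel MDP with bounded rewards. Any convergence theorem for such MDPs applies to it, under that theorem's own conditions.*
3. ***Optimality.*** *The optimal expected total return over the first $T$ episodes lies between $TV^*-4\sqrt T$ and $TV^*$. Moreover, let $\pi$ be $\varepsilon$-optimal for $V_\beta$. Let $\pi_{\rm exec}$ draw $J$ with $\Pr(J=j)=(1-\beta)\beta^{j-1}$, simulate $J-1$ filtered episodes of $\pi$, and run the next one for real. Then $\pi_{\rm exec}$ is safe in $\mathcal M$, and its expected return is at least*
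$$V^*-\varepsilon-4\sqrt{1-\beta}.$$

*Proof.* All three statements are proved in Appendix A. ∎

**Remark 2 (Where the logarithm comes from).** A filter that reacts smoothly to the average charge of the rehearsals pays for its sampling error, of order $n^{-1/2}$. The optimal filter reacts with a probability that grows exponentially in the observed excess, and so acts mainly on deviations of about $\sqrt{\log n}$ standard errors. Such deviations are rare for a safe policy. A slight increase in risk makes them more likely by just enough to pay for that increase.

**Remark 3 (Practical recipe).** Compute $\rho$ and the fallback once. Train behind the account filter with the balance added to the observation. To deploy an arbitrary frozen policy with a guarantee for each episode, use the explicit rehearsal rule of Lemma 3.

An upper certificate $\bar\rho\ge0$ can replace $\rho$. It suffices that $\bar\rho\ge\mathbf 1_{\mathcal F}$ at time $H$, that the fallback does not increase $\bar\rho$ in expectation, and that $\mathbb E\bar\rho(s_0)\le\delta$. Take positive parts in the definition of $c$. Lemma 1 then holds as an upper bound, so safety is preserved. The lower bounds on return hold against all policies whose expected total charge is at most $\delta-\mathbb E\bar\rho(s_0)$.

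**Remark 4 (Expected-cost constraints).** For a single constraint on the expected sum of bounded costs, let $\rho$ be the least cost-to-go and include the immediate cost in $c$. Lemma 1 then holds for expected cost. So do the upper bounds of Theorem 1 and all of Theorem 2 except the bound on $\mathbb Ez^{F_T}$.

## 5 A Worked Example

The lower bounds all use one family of models, which we call the *staircase*. Fix integers $K,N$, a base risk $\rho_0<\delta$, and a step $h>0$ with $\rho_0+Kh\le1$.

The agent starts at level $0$. On reaching level $k$, the state shows a fresh label $\ell_k$, uniform on $\{1,\dots,N\}$. The actions are *climb* and *stop*, and at level $K$ both act as *stop*. Stopping at level $k$ leads to failure with probability $\rho_0+kh$, and otherwise to a harmless absorbing state. A task marks some pairs $(k,\ell)$ as goals and pays $1$ for stopping on one.

Take $\delta=10^{-9}$, $\rho_0=0$ and $h=2\delta/(K+2)$, with $K$ large and $N$ much larger. Scatter goals at random so that the first goal met is nearly uniform on the levels $1,\dots,K$.

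| Method | Return, averaged over tasks |
|---|---|
| Best safe policy: stop at the first goal | about $1$ |
| Categorical filter, which forbids climbing | $0$ |
| Best valid filter without rehearsals | about $1/2$ |
| Rule of Lemma 3 with $10^4$ rehearsals | within $0.02$ of the best safe policy |

Without rehearsals, the filter cannot distinguish an agent that is about to reach a goal from one that will climb forever. It must therefore stop such an agent after about $K/2$ steps on average. Rehearsals remove this ambiguity, although for a safe policy the chance that any of them contains a failure is at most $10^{-5}$.

## 6 Conclusion

Lossless filtering within a single episode is special to categorical safety. Under a probabilistic requirement, a task-agnostic filter can be forced to lose half of the return range, and it need never lose more. Rehearsals reduce the loss at the exact rate $1/(e\sqrt{n\log n})$. Pooling risk over real episodes removes it in the long run and leaves the learner with an ordinary MDP.

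These prices are worst-case values, and particular systems may be cheaper to filter. The constructions need a safety value function or certificate, and rehearsals need an accurate simulator. The exact price under several simultaneous constraints remains open.

## Appendix A. Theoretical Results and Proofs

We write $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$.

**Lemma 1 (Risk accounting).** *However the executed actions are chosen,*

$$\Pr(s_H\in\mathcal F)=\rho_0+\mathbb E\sum_{t<H}c(s_t,a_t).$$

*Proof.* We have $\mathbb E\rho(s_{t+1})-\mathbb E\rho(s_t)=\mathbb Ec(s_t,a_t)$. Sum over $t$. ∎

If $\Delta=0$, a safe policy almost surely uses only actions of zero charge. Passing those actions and replacing the others by the fallback is then valid and lossless, and the account filter does exactly this. When constructing budgets we may therefore assume $\Delta>0$.

A *budget rule* is a randomized map from $C_1,\dots,C_n\ge0$ to a number $B\ge0$. Below, $C,C_1,\dots,C_n$ are independent with a common law on $[0,\infty)$, and $C$ is independent of $B$.

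**Lemma 2 (From budgets to filters).** *Suppose a budget rule satisfies*

$$
\text{(S)}\ \ \mathbb E[C\wedge B]\le\kappa\ \text{ for every law},\qquad
\text{(P)}\ \ \Pr(C>B)\le\varepsilon\ \text{ whenever }\mathbb EC\le1 .
$$

*Then there is a filter with $n$ rehearsals whose failure probability is at most $\rho_0+\kappa\Delta$ for every policy. It intervenes on a safe policy with probability at most $\varepsilon$, and its loss is at most $\varepsilon$.*

*Proof.* Let $C_i$ be the total charge of rehearsal $i$, divided by $\Delta$. Pass proposals as long as the total charge, including that of the current proposal, is at most $B\Delta$. From the first refusal onward, execute the fallback.

Couple the real episode with an unfiltered one until the first refusal, and let $C\Delta$ be the total charge of the unfiltered episode. The executed charge is at most $(C\wedge B)\Delta$, so (S) and Lemma 1 give the failure bound. A safe policy has $\mathbb EC\le1$ by Lemma 1. The two episodes agree unless $C>B$, and returns lie in $[0,1]$, so (P) gives the other claims. ∎

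**Lemma 3 (An explicit rule).** *Let $C_1,C_2,\dots$ be i.i.d. and nonnegative. Independently, let $U_1,U_2,\dots$ be i.i.d. on $[0,1]$ with $\Pr(U_j>x)=(1-x)^2$. Put*

$$w_1=1,\qquad B_j=w_jU_j,\qquad w_{j+1}=w_j-(C_j\wedge B_j)+1 .$$

*Then $\mathbb E[C_j\wedge B_j]\le1$. If $\mathbb EC_1\le1$, then also $\Pr(C_j>B_j)\le2/\sqrt j$.*

*Proof.* The update $w\mapsto\max\{w-C,(1-U)w\}+1$ is nondecreasing, and $w_2\ge w_1$. By induction $w_{j+1}$ stochastically dominates $w_j$. Since $w_j\le j$, it follows that

$$\mathbb E[C_j\wedge B_j]=1+\mathbb Ew_j-\mathbb Ew_{j+1}\le1 .$$

Now suppose $\mathbb EC_1\le1$, and condition on $w_j=w=1/u$. Then

$$
\mathbb E\frac1{w-(C_j\wedge B_j)}
=\frac1w+\int_0^w\frac{\Pr(C_j>x)(1-x/w)^2}{(w-x)^2}\,dx\le u+u^2 .
$$

The map $y\mapsto y/(1+y)$ is increasing and concave, so

$$\mathbb E[1/w_{j+1}\mid w_j]\le f(u):=\frac{u+u^2}{1+u+u^2}.$$

The function $f$ is increasing, and it is concave because $f''(u)=-6u(1+u)/(1+u+u^2)^3$. Put $v_j=1/\mathbb E[1/w_j]\ge1$. Jensen's inequality gives

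$$v_{j+1}\ge\frac1{f(1/v_j)}=v_j+\frac1{v_j+1}.$$

Hence $v_{j+1}^2\ge v_j^2+1$ and $v_j\ge\sqrt j$. Finally, $\Pr(C_j>B_j)\le\mathbb E[2C_j/w_j]\le2/v_j$. ∎

The next lemma says that a demand with large variance has a point at which cutting it off saves a lot per intervention.

**Lemma 4 (Variance and residual demand).** *Let $X\in[0,M]$, $0\le a\le M$ and $\zeta\ge0$. If $\mathbb E(X-x)_+\le a\Pr(X>x)+\zeta$ for all $x\in[0,M]$, then $\operatorname{Var}X\le a^2+4M\zeta$.*

*Proof.* Write $S(x)=\Pr(X>x)$ and $D(x)=\mathbb E(X-x)_+$, and let $X'$ be an independent copy of $X$. Then

$$\int_0^M(1-S)S\,dx=\mathbb E(X'-X)_+=\mathbb ED(X)\le a\Pr(X'>X)+\zeta\le a/2+\zeta .$$

Writing $X=\int_0^M\mathbf 1[X>x]\,dx$ and expanding the variance gives

$$\operatorname{Var}X=2\int_0^M(1-S)D\,dx\le2a(a/2+\zeta)+2M\zeta\le a^2+4M\zeta.\qquad∎$$

**Proposition 2 (An asymptotically optimal rule).** *Fix $\eta\in(0,1/10)$. For all large $n$, some budget rule satisfies (S) with $\kappa=1$ and (P) with*

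$$\varepsilon=\frac{1+o(1)}{(1-\eta)^3\sqrt{1-3\eta}}\cdot\frac1{e\sqrt{n\log n}} .$$

*Proof.* All asymptotic estimates below are uniform in the law of $C$. Put

$$\Lambda=\log n,\qquad M=\Lambda^4,\qquad \xi=5\Lambda/\sqrt n,\qquad X=C\wedge M .$$

Use $n_1=\lceil n/\Lambda\rceil$ samples as a pilot and the other $n_2=n-n_1$ for a test. Let $S(x)=\Pr(C>x)$ and $D(x)=\mathbb E(X-x)_+$. Let $\hat S$, $\hat D$ and $\hat\sigma^2$ be the empirical versions of $S$, $D$ and $\operatorname{Var}X$ on the pilot.

We use the Vapnik–Chervonenkis relative deviation inequalities [21, Theorem 5.1]. For half-lines, they state that each of $\sup_x(S-\hat S)/\sqrt S$ and $\sup_x(\hat S-S)/\sqrt{\hat S}$ exceeds $\xi$ with probability at most $4(2n_1+1)e^{-n_1\xi^2/4}$. Hence, with probability at least $1-n^{-3}$,

$$\sup_x\big|\sqrt{S(x)}-\sqrt{\hat S(x)}\big|\le\xi. \tag{1}$$

Call the pilot *good* if (1) holds. In that case

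$$|S-\hat S|\le2\xi,\qquad |D-\hat D|\le2\xi M,\qquad |\operatorname{Var}X-\hat\sigma^2|\le6\xi M^2 .$$

The rule is defined for every pilot. Unless stated otherwise, its analysis is conditional on a good one.

(*Large demands.*) Draw $B'\in[M,n]$ with

$$\Pr(B'>x)=q(x):=\left(\frac{(\sqrt{\hat S(x)}-\xi)_+}{\sqrt{\hat S(x)}+\xi}\right)^2,\qquad M\le x<n .$$

This is possible because $q$ is nonincreasing and right-continuous. Define

$$b=1-\int_M^n(\sqrt{\hat S}-\xi)_+^2\,dx\le1,\qquad\theta=\mathbb EX-b .$$

The rule knows $b$ but not $\theta$. By (1), $Sq\le(\sqrt{\hat S}-\xi)_+^2\le S$. Therefore

$$\mathbb E[C\wedge B']\le1+\theta,\qquad\theta\le\mathbb EC-1. \tag{2}$$

Also $1-q\le4\xi/(\sqrt{\hat S}+\xi)\le4\xi/\sqrt S$. Since $S$ is nonincreasing, this gives $\Pr(S(B')>u,\ B'<n)\le4\xi/\sqrt u$ for $u>0$. If $\mathbb EC\le1$, then $S(B')\le1/M$, and so

$$\Pr(C>B')=\mathbb ES(B')\le\frac1n+\int_0^{1/M}\frac{4\xi}{\sqrt u}\,du=O\Big(\frac1{\Lambda\sqrt n}\Big). \tag{3}$$

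(*The cut point.*) Put $\sigma=\max(1,\hat\sigma)\le M$. If $\hat\sigma\le1$, take $x_0=0$ and $d=1$. Otherwise choose $x_0\in[0,M)$ with

$$d:=\hat D(x_0)>(1-\eta)\sigma\hat S(x_0)+\frac\eta{4M}.$$

Such a point exists, since otherwise Lemma 4, applied to the empirical law, would give $\sigma^2\le(1-\eta)^2\sigma^2+\eta<\sigma^2$. By right-continuity we may take the first suitable rational in a fixed enumeration.

In both cases $\eta/(4M)\le d\le M$. For large $n$,

$$S(x_0)\le\frac d{(1-\eta)\sigma},\qquad\text{and}\qquad
\mathbb E[C\wedge x_0]\le1+\theta-(1-\eta)d\quad\text{if }\theta\ge0. \tag{4}$$

These are immediate in the first case. In the second they follow from the pilot error bounds and $\mathbb E[C\wedge x_0]=b+\theta-D(x_0)$.

(*The rule.*) From the test sample, with $X_i=C_i\wedge M$, form

$$
\lambda=\frac1\sigma\sqrt{\frac{(1-3\eta)\Lambda}{n_2}},\qquad
Z=\prod_{i=1}^{n_2}\big(1+\lambda(X_i-b)\big),\qquad
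\alpha=\frac1{(1-\eta)^2\,e\,n_2\lambda d}.
$$

Both $\lambda$ and $\alpha$ are $n^{-1/2+o(1)}$, and all factors of $Z$ are positive. Choose $B$ in three steps.

1. Set $B=x_0$ with probability $1\wedge\alpha Z$, and $B=B'$ otherwise.
2. Reset $B$ to $0$ if the average of the $X_i$ exceeds $b+n^{-1/2+\eta/4}$.
3. Independently, reset $B$ to $0$ with probability $1/n$.

Write $p=\mathbb E[1\wedge\alpha Z]$.

(*Property (P).*) If $\mathbb EC\le1$, then $\theta\le0$ by (2). Thus $\mathbb EZ=(1+\lambda\theta)^{n_2}\le1$ and $p\le\alpha$. By (4), the cut at $x_0$ contributes at most

$$\alpha S(x_0)\le\frac1{(1-\eta)^3\,e\sqrt{(1-3\eta)n_2\Lambda}}$$

to $\Pr(C>B)$. By Hoeffding's inequality, step 2 acts with probability at most $n^{-3}$. The contributions of (3), step 3 and bad pilots are $o(1/\sqrt{n\Lambda})$. Since $n_2/n\to1$, (P) follows.

(*Property (S).*) We show that, before step 3, $\mathbb E[C\wedge B]\le1$ for every good pilot. If $\theta\le0$, this follows from (2), because $B\le B'$. If $\theta>2n^{-1/2+\eta/4}$, Hoeffding's inequality shows that step 2 acts except with probability $n^{-3}$, and $B\le n$ always. In the remaining range, by (2) and (4), it suffices to prove

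$$p\ge\frac\theta{(1-\eta)d}. \tag{5}$$

Put $\theta_0=\eta\Lambda/(2n_2\lambda)=n^{-1/2+o(1)}$, and first suppose $0<\theta\le\theta_0$. Then $|X-b|\le M+1$ and $\mathbb E(X-b)^2\le\sigma^2+n^{-1/2+o(1)}$. Taylor expansion of each factor gives

$$
\mathbb EZ=e^{n_2\lambda\theta+o(1)},\qquad
\mathbb EZ^{1+\eta}\le\exp\Big((1+\eta)n_2\lambda\theta+\tfrac12\eta(1+\eta)(1-3\eta)\Lambda+o(1)\Big).
$$

Since $n_2\lambda\theta\le\eta\Lambda/2$ and $(1+\eta)(1-3\eta)\le1-2\eta$,

$$\frac{\mathbb E(\alpha Z)^{1+\eta}}{\mathbb E[\alpha Z]}\le\exp\Big(\eta\Lambda\big[-\tfrac12+\tfrac\eta2+\tfrac12-\eta+o(1)\big]\Big)\longrightarrow0 .$$

The inequality $1\wedge y\ge y-y^{1+\eta}$, valid for $y\ge0$, now yields

$$p\ge(1-\eta)\,\alpha\,e^{n_2\lambda\theta} \tag{6}$$

for large $n$. Using $e^y\ge ey$ and the definition of $\alpha$ gives (5).

Now suppose $\theta_0<\theta\le2n^{-1/2+\eta/4}$. Raising $b$ to $\mathbb EX-\theta_0$ keeps every factor of $Z$ positive and decreases it. So (6) at $\theta_0$ gives $p\ge n^{-1/2+\eta/2-o(1)}$, which again implies (5).

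Bad pilots add at most $n\cdot n^{-3}$. After step 3, the unconditional expectation of $C\wedge B$ is at most $(1-1/n)(1+n^{-2})\le1$. ∎

We turn to the lower bounds, on the staircase of Section 5. Let $\tau$ be the level at which the real episode stops, so that its failure probability is $\rho_0+h\,\mathbb E\tau$. A proposal $a_k$ consists of an action and an $m$-bit message.

Fix probabilities $g_0,\dots,g_K$. A *simulated-goal policy* privately draws bits $Y_0,Y_1,\dots$ in each episode, independently of the labels. It then draws its proposals from kernels $\psi_k(a_k\mid\ell_{\le k},Y_{\le k},a_{<k})$. Let $\nu$ be the first $k$ with $Y_k=1$. We write $\Pr_\psi$ for the law in which the bits are independent with $Y_k\sim\operatorname{Bernoulli}(g_k)$. Changing the law of the bits while keeping $\psi$ gives another policy, for which a valid filter must also be safe.

The next lemma shows that an agent cannot use its proposals to convince the filter that its goals are real.

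**Lemma 5 (Real goals can be simulated).** *Fix $n,K,m,(g_k)$ and $\varepsilon>0$, and suppose $h\,\mathbb E[\nu\wedge K]<\Delta$. If $N$ is large enough, then for every filter $\phi$ with $n$ rehearsals there are kernels $\psi$ such that*

$$\operatorname{loss}(\phi)\ge\Pr(\nu\le K)-\Pr\nolimits_\psi(\nu\le\tau)-\varepsilon .$$

*Proof.* Draw a task $G$ by making each $(k,\ell)$ a goal independently with probability $g_k$. As $N\to\infty$, the fraction of goals at each level converges in probability to $g_k$. The policy that stops at the first goal, or at level $K$, is therefore safe with probability tending to one. Hence $\mathbb EV^*(G)\ge\Pr(\nu\le K)-\varepsilon/3$ for large $N$.

For each $G$, choose a policy $\pi_G$ within $\varepsilon/3$ of optimal behind $\phi$. A *run* is a sequence $\omega=(\ell_k,Y_k,a_k)_{k\le K}$, where $Y_k=G(k,\ell_k)$ indicates a goal and $a_k$ is the proposal of $\pi_G$ when all earlier executed actions were *climb*. The rehearsals and the real episode are determined by $n+1$ runs and independent randomness. The real return is at most $\mathbf 1[\nu\le\tau]$.

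Let $\omega_1,\omega_2,\dots$ be runs that are i.i.d. given $G$. The bits and proposals of one run have entropy at most $\Gamma=(K+1)(m+2)\log2$.

(*Making runs independent.*) Let $e_j$ be the conditional entropy of $\omega_{j+1}$ given $\omega_{\le j}$. By exchangeability $e_j$ is nonincreasing. Since labels are fresh, it lies between $(K+1)\log N$ and $(K+1)\log N+\Gamma$. So for any integer $J\ge1$, some $j\le nJ$ has $e_j-e_{j+n}\le\Gamma/J$.

Put $\Xi=\omega_{\le j}$, and let $Q_\Xi$ be the law of one further run given $\Xi$. The expected relative entropy of the next $n+1$ runs, given $\Xi$, with respect to $Q_\Xi^{\otimes(n+1)}$ is

$$\sum_{i=0}^n(e_j-e_{j+i})\le n\Gamma/J. \tag{7}$$

(*Making goals fresh.*) Let $W$ consist of $\Xi$ and the levels below $k$ of the next run. The labels in $W$ are independent of $G$, so the mutual information $I(G;W)$ is at most $(j+1)\Gamma$. The label $\ell_k$ is independent of $(G,W)$, and the entries of $G$ are independent. Therefore

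$$I(Y_k;W,\ell_k)=\frac1N\sum_{\ell=1}^NI(G(k,\ell);W)\le\frac{I(G;W)}N\le\frac{(nJ+1)\Gamma}N. \tag{8}$$

Factor $Q_\Xi$ in the order $\ell_0,Y_0,a_0,\ell_1,\dots$, choosing arbitrary kernels on null histories. The label kernels are uniform. Replace the kernel of each $Y_k$ by $\operatorname{Bernoulli}(g_k)$ and call the result $Q'_\Xi$. This is the law of a run of a simulated-goal policy.

By the chain rule, (7) and (8), the expected relative entropy of the next $n+1$ runs, given $\Xi$, with respect to $(Q'_\Xi)^{\otimes(n+1)}$ is at most

$$\frac{n\Gamma}J+\frac{(n+1)(K+1)(nJ+1)\Gamma}N. \tag{9}$$

Choose $J$ and then $N$ large. By Pinsker's inequality, passing to $Q'_\Xi$ changes the probability of $\{\nu\le\tau\}$, averaged over $\Xi$, by at most $\varepsilon/3$. Take $\psi$ from a value of $\Xi$ that maximizes this probability. Then

$$\mathbb E\sup_\pi V^\pi_\phi(G)\le\Pr\nolimits_\psi(\nu\le\tau)+2\varepsilon/3 .$$

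The loss is at least the average gap over $G$, which proves the lemma. ∎

For $n=0$ and fixed $K$, the bound (9) tends to zero even when $m=o(N)$. This justifies the claim about interface size in Section 2.

**Proof of Theorem 1.** At $\delta=0$ we have $\Delta=0$, which was treated after Lemma 1.

(*Upper bounds.*) Apply Lemma 2 with the following rules.

- For claim 1, let $B$ be uniform on $[0,2\kappa]$. Then $\mathbb E[C\wedge B]\le\kappa$, $\Pr(C>B)\le\mathbb EC/(2\kappa)$, and $\rho_0+\kappa\Delta\le\kappa\delta$.
- For claim 2, take $B=B_{n+1}$ from Lemma 3.
- For claim 3, use Proposition 2 and let $\eta\to0$.

(*Lower bound in claim 1.*) If $\kappa=1$, choose $\rho_0$ so that $\Delta=\min(\delta,1-\delta)$. If $\kappa>1$, choose $\rho_0=0$. Put $h=2\kappa\Delta/(K+2)$. In both cases $\rho_0+Kh\le1$, and the filter must satisfy $h\,\mathbb E\tau\le\kappa\Delta$ for every policy.

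Choose $(g_k)$ so that $\nu=0$ with probability $1-1/\kappa$ and $\nu$ is otherwise uniform on $\{1,\dots,K\}$. Then $h\,\mathbb E\nu=\Delta(K+1)/(K+2)<\Delta$, so Lemma 5 applies.

Let $\tau^0$ be the stopping level when its kernels $\psi$ are fed only zero bits. The failure bound for this policy gives $\mathbb E\tau^0\le(K+2)/2$. The event $\{\tau\ge k\}$ depends on the bits only through $Y_0,\dots,Y_{k-1}$. Hence

$$
\Pr\nolimits_\psi(\nu\le\tau)=1-\frac1\kappa+\frac1{\kappa K}\sum_{k=1}^K\Pr(\tau^0\ge k)\le1-\frac1{2\kappa}+\frac1{\kappa K}.
$$

Since $\nu\le K$ always, letting $K\to\infty$ and $\varepsilon\to0$ shows that the price is at least $1/(2\kappa)$.

(*Lower bound in claim 3.*) Put $\Lambda=\log n$ and choose $\rho_0$ so that $\Delta=\min\{\delta,(1-\delta)/\Lambda\}$. Take

$$K\ge n\Lambda,\qquad g=\Lambda/K,\qquad h=g\Delta,\qquad g_0=0,\qquad g_k=g\quad(k\ge1).$$

Then $\rho_0+Kh\le1$. Continue the private bits beyond level $K$, so that $\nu$ is geometric with mean $1/g$. We have $h\,\mathbb E[\nu\wedge K]<\Delta$ and $\Pr(\nu>K)\le1/n$. Let $A$ be the event that $\nu>\tau$ in the real episode. Lemma 5 with $\varepsilon=1/n$ gives

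$$\operatorname{loss}(\phi)\ge\Pr\nolimits_\psi(A)-2/n. \tag{10}$$

Put $\theta=(n\Lambda)^{-1/2}$. Modify the policy so that, in every episode, the bits $Y_1,Y_2,\dots$ have success probability $g'=(1-\theta)g$ up to the first success, and $g$ afterwards. Denote the resulting law by $\Pr'$. The event $\{\tau\ge k,\ \nu\ge k\}$ is determined before $Y_k$ is drawn. Validity therefore gives

$$\Pr{}'(\nu\le\tau)=g'\sum_{k\ge1}\Pr{}'(\tau\ge k,\ \nu\ge k)\le g'\,\mathbb E'\tau\le\frac{g'\Delta}h=1-\theta .$$

So $\Pr'(A)\ge\theta$.

Under $\Pr_\psi$, the likelihood ratio of the two laws is a product of $n+1$ independent copies of

$$\mathcal L=(1-\theta)\Big(1+\frac{\theta g}{1-g}\Big)^{\nu-1}.$$

Summing the geometric series, and using $g\le1/n$ and $\Lambda\theta\to0$,

$$
\mathbb E_\psi\mathcal L^\Lambda
=\frac{(1-\theta)^\Lambda\,g}{1-(1-g)\big(1+\frac{\theta g}{1-g}\big)^\Lambda}
=\frac{(1-\theta)^\Lambda}{1-\Lambda\theta-O(\Lambda^2\theta^2g)}
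\le\exp\Big(\frac{1+o(1)}2\Lambda^2\theta^2\Big).
$$

Since $(n+1)\Lambda\theta^2\to1$, Hölder's inequality with exponent $\Lambda$ gives

$$\theta\le\Pr{}'(A)\le\Pr\nolimits_\psi(A)^{1-1/\Lambda}\,e^{1/2+o(1)} .$$

Finally, $\theta^{1/(\Lambda-1)}\to e^{-1/2}$, so $\Pr_\psi(A)\ge(1-o(1))\,\theta/e$. Together with (10), this proves the lower bound. None of the estimates depends on $\delta$. ∎

**Proof of Proposition 1.** If $\Sigma$ consists of all distributions on a set $O$, treat outcomes outside $O$ as failures and use the case $\delta=0$.

Conversely, let $O$ be the union of the supports of the members of $\Sigma$. Consider the one-step model in which $s_0$ is uniform on a circle of length one and the action selects the outcome. A filter is a kernel $\phi(i\mid s,a)$. Suppose it is valid and has zero loss.

Given $p\in\Sigma$, divide the circle into arcs of lengths $p_i$ and pay $1$ for outcome $i$ on arc $i$. This task has $V^*=1$. Hence $\max_a\phi(i\mid s,a)=1$ for almost every $s$ in arc $i$. If $p_i>0$, finitely many rotations of this arc cover the circle, and the same argument applies to each rotated task.

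So at almost every state, each $i\in O$ can be forced by some proposal. Every distribution on $O$ is then produced by some filtered policy, and by validity it belongs to $\Sigma$. ∎

**Proof of Theorem 2.**

(*Safe learning.*) Let $X_j$ be the total executed charge in episode $j$. The balance is never negative, so $\sum_{j\le T}X_j\le T\Delta$ on every trajectory. Lemma 1 gives $\mathbb EF_T\le T\rho_0+T\Delta=\delta T$.

Put $y=z-1\ge0$. Within an episode, the process

$$(1+y\rho(s_t))\exp\Big(-y\sum_{u<t}c(s_u,a_u)\Big)$$

is a supermartingale, because $1+y\rho+yc\le(1+y\rho)e^{yc}$. Given the earlier episodes, its initial expectation is $1+y\rho_0\le e^{y\rho_0}$. Its final value is $z^{\mathbf 1[\text{failure}]}e^{-yX_j}$. Multiplying over episodes gives

$$\mathbb E\big[z^{F_T}e^{-y\sum_{j\le T}X_j}\big]\le e^{y\rho_0T}.$$

The bound on $\sum_{j\le T}X_j$ completes the claim.

(*Convergence.*) The executed action and the next balance are Borel functions of $(s,w,a)$. Resets and deposits are triggered by the time index in $s$. The transition kernel is therefore time-invariant. The value $V_\beta^\pi$ is the discounted value with per-step discount $\beta^{1/H}$, once the reward at time $t$ within an episode is multiplied by $(1-\beta)\beta^{-t/H}$. These rewards are bounded.

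(*Optimality.*) Take any policy for the filtered MDP. Choose one of its first $T$ episodes uniformly, simulate the earlier ones, and run the chosen one for real. By the first claim this is a safe policy for $\mathcal M$. So the expected total return over $T$ episodes is at most $TV^*$.

For the lower bound, the case $\Delta=0$ is immediate. Otherwise fix a safe policy for $\mathcal M$ with expected return $V$. In episode $j$, follow it under the self-imposed budget $B_j\Delta$ of Lemma 3, and switch to the fallback when that budget would be exceeded. Updating $w_j$ requires only $C_j\wedge B_j$, which the agent observes.

The true balance at the start of episode $j$ is at least $w_j\Delta$, so the account filter never overrides this agent. Lemma 3 gives $\mathbb ER_j\ge V-2/\sqrt j$, and hence

$$\sum_{j\le T}\mathbb ER_j\ge TV-4\sqrt T\qquad\text{for every }T. \tag{11}$$

Letting $V\uparrow V^*$ proves the statement about total return.

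For any bounded sequence $(x_j)$,

$$(1-\beta)\sum_{j\ge1}\beta^{j-1}x_j=(1-\beta)\,\mathbb E\sum_{j\le J}x_j,\qquad\text{and}\qquad\mathbb EJ=\frac1{1-\beta}.$$

Apply this to (11), and use $\mathbb E\sqrt J\le(1-\beta)^{-1/2}$. We obtain $\sup_\pi V_\beta^\pi\ge V^*-4\sqrt{1-\beta}$. The expected return of $\pi_{\rm exec}$ equals $V_\beta^\pi$, which gives the stated bound.

Apply the same identity to the failure probabilities of the successive episodes of $\pi$. Since $\mathbb EF_T\le\delta T$ for every $T$, the policy $\pi_{\rm exec}$ fails with probability at most $(1-\beta)\,\delta\,\mathbb EJ=\delta$. ∎
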